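# Root-n Learning of Regression Functionals without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiased machine learning of a regression functional with a Lasso Riesz representer relies either on a regression rate faster than $n^{-1/4}$ or on a restricted eigenvalue condition. We give a correction of the regression learner that removes both requirements. We assume a bounded dictionary of size $p$ with $\ln p=n^{o(1)}$, standard moment conditions, and a bounded representer whose sorted coefficients decay like $j^{-d}$ with $d>1$, up to a small approximation error. Any regression learner with any polynomial rate then yields a root-n consistent, asymptotically normal estimator. The Gram matrix may have any number of small or zero eigenvalues. The correction takes polynomial time when all but $n^{o(1)}$ eigenvalues are bounded above, and quasi-polynomial time for an arbitrary Gram matrix. The result fails at $d=1$ for every estimator. We also treat sparse regressions, and nonlinear functionals when the regression rate is faster than $n^{-1/4}$.

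Keywords: Regression functionals, Riesz representers, restricted eigenvalues, multiaccuracy, debiased machine learning.

## 1 Introduction

Average treatment effects, policy effects, and expected conditional covariances are mean square continuous functionals of a regression $\gamma_0$. Debiased machine learning (DML, Chernozhukov et al., 2018) estimates them from a regression learner $\hat\gamma$ and a learner $\hat\alpha$ of the Riesz representer (RR) $\alpha_0$. Chernozhukov, Newey, and Singh (2018, CNS henceforth) learn the RR by Lasso on a dictionary $b(x)$ of $p$ functions. Large dictionaries of transformations and interactions often contain many nearly collinear groups, so it matters what inference requires of the Gram matrix $G=E[b(X)b(X)']$.

The main result of CNS, their Theorem 5, offers two routes to root-n inference when $\hat\gamma$ converges at rate $n^{-d_\gamma}$. The first places no condition on $G$ and needs $d_\gamma>1/4$. The second needs a bounded largest eigenvalue, a restricted eigenvalue bounded away from zero, and a product of rates that is $o(n^{-1/2})$. Its leading example is an RR whose coefficients decay like $j^{-d}$. There the product condition is a positive lower bound on $d_\gamma$ that depends on $d$.

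We show that in this example the restricted eigenvalue and the product condition can both be deleted, for every $d>1$ and $d_\gamma>0$, while computation stays polynomial. We assume a bounded dictionary, $\ln p=n^{o(1)}$, and a dictionary approximation error of $o(n^{d_\gamma-1/2})$. The upper eigenvalue condition is also weakened: $n^{o(1)}$ eigenvalues may be arbitrary, and the others may grow faster than any power of $\ln(np)$. For an arbitrary $G$ the same method works in quasi-polynomial time. When $\ln p=n^{o(1)}$ our theorem also covers both routes of CNS.

The estimator keeps the Lasso RR and corrects $\hat\gamma$ so that its error is nearly orthogonal to a list of test functions. Using the dictionary itself as the list gives a bias bound of order $\sqrt{\ln(p)/n}$, which is too large for root-n inference. We use combinations of dictionary elements that form small connected sets in a correlation graph. The main step is a deterministic inequality, Lemma A3, showing that these test functions suffice whatever the support, signs, and cancellations of the true coefficients.

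Several papers have weakened the product condition under sparsity. They include Athey, Imbens, and Wager (2018), Wang and Shah (2024), and Liu, Wang, and Wang (2023) for treatment effects. Closest is Bradic et al. (2019). They show that for a partially linear model one nuisance function with approximation index above $1/2$ is necessary and sufficient, and that for general linear functionals such a regression is sufficient. For an orthonormal dictionary that index is $d-1/2$. These papers rest on fast convergence of a sparse learner, which for Lasso calls for restricted eigenvalues (Zhang, Wainwright, and Jordan, 2017). We reach the same threshold without them.

Other work avoids eigenvalue conditions but gives no polynomial time method for this problem. Law and Ritov (2021) use exponential weighting over sparse models. Gu et al. (2026) and Gu (2026) solve minimax problems over a function class, which is nonconvex for sparse models. Hirshberg and Wager (2021) and Bruns-Smith, Xie, and Feller (2025) obtain efficiency from convex Donsker classes and kernel balls. An $\ell_1$ ball of growing dimension is in general too large for those arguments.

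We borrow several ideas. Kelner et al. (2023) enlarge a dictionary by linear combinations, and by a previous fit, to handle a known Gram matrix with few outlying eigenvalues. Chandrasekaran, Meka, and Stavropoulos (2025) handle arbitrary designs with random supports. Jin, Zhang, and Zhang (2014) search connected subsets of a thresholded Gram matrix, in a model where the support splits into small components. That connected sets are few in number is also the basis of structured sparsity (Huang, Zhang, and Metaxas, 2011). Here $G$ is unknown, the number of small eigenvalues is unrestricted, and the support is arbitrary. Our correction is a form of multiaccuracy (Kim, Ghorbani, and Zou, 2019), obtained by online learning as in Okoroafor, Kleinberg, and Kim (2025), with the weight update of Cesa-Bianchi, Mansour, and Stoltz (2007).

Section 2 describes the estimator. Section 3 bounds its cost and its bias. Section 4 gives the inference results and shows that $d>1$ is sharp. Section 5 treats nonlinear functionals.

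## 2 Learning Affine Functionals with a Corrected Regression

Let $W_1,\dots,W_n$ be i.i.d. copies of $W$, which includes an outcome $Y$ and regressors $X$. Let $\gamma_0(x)=E[Y|X=x]$. Write $\langle f,g\rangle=E[f(X)g(X)]$ and $\|f\|^2=\langle f,f\rangle$, holding estimated functions fixed in the expectation. For $m(w,\gamma)$ affine in $\gamma$, the target and its RR are defined by

$$\theta_0=E[m(W,\gamma_0)],\qquad E[m(W,\gamma)-m(W,0)]=\langle\alpha_0,\gamma\rangle\ \text{ whenever }\|\gamma\|<\infty .$$

Partition the sample into a fixed number, at least two, of folds $I_\ell$ of about equal size. For each $\ell$, divide the observations outside $I_\ell$ into three parts of equal size $\bar n$, discarding at most two. We suppress $\ell$ while describing the learners.

The first part supplies $\hat\gamma$, $\hat\alpha$, and a number $\hat B\ge1$ with $|\hat\alpha(X)|\le\hat B$. The leading choice is the Lasso RR of CNS,

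$$\hat\alpha=b'\hat\rho,\qquad \hat\rho\in\arg\min_\beta\{-2\hat M'\beta+\beta'\hat G\beta+2r_L|\beta|_1\}. \tag{2.1}$$

Here $\hat G$ is the sample mean of $b(X)b(X)'$, and $\hat M_j$ is the sample mean of $m(W,b_j)-m(W,0)$, which estimates $M_j=\langle\alpha_0,b_j\rangle$. We scale the dictionary so that $|b_j|\le1$, and for Lasso take $\hat B=\max\{1,|\hat\rho|_1\}$.

The correction has three steps and three integer tuning parameters $k,q,J$. Let

$$\phi=(\phi_0,\dots,\phi_p)'=(\hat\alpha/\hat B,\ b')',\qquad t=\frac1{20q^3},\qquad A=2q(1+\sqrt J).$$

The *graph* of a symmetric matrix $\Sigma$ joins $i\ne j$ when $|\Sigma_{ij}|>t$. Let $e_j$ be the $j$th unit vector.

**Step 1: Remove common factors.** Let $\hat\Gamma$ be the mean of $\phi(X)\phi(X)'$ over the second part. Start from $P_0=I$ and $\Sigma_0=\hat\Gamma$. For $r=0,\dots,J$, let $i_r$ be a vertex of largest degree in the graph of $\Sigma_r$, where for $r\ge1$

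$$Q_r=[e_{i_0},\dots,e_{i_{r-1}}],\quad \Pi_r=(Q_r'\hat\Gamma Q_r+I)^{-1}Q_r'\hat\Gamma,\quad P_r=I-Q_r\Pi_r,\quad \Sigma_r=\hat\Gamma P_r .$$

Vertices may repeat, and $Q_0,\Pi_0$ are empty. Keep a stage whose largest degree is smallest, and call its matrices $Q,\Pi,P,\Sigma$. When $G$ has no large eigenvalues one can take $J=0$, so that $P=I$ and $\Sigma=\hat\Gamma$.

**Step 2: List test functions.** Let $\mathcal V$ be the set of $v\in q^{-1}\mathbb Z^{p+1}$ such that $|v|_1\le2q$ and the support of $v$ lies in a connected set of at most $3k$ vertices in the graph of $\Sigma$. The list $\mathcal A$ consists of $\phi'Pv$ for $v\in\mathcal V$, together with $\pm\phi_0,\dots,\pm\phi_p$. Let $N$ be its length.

**Step 3: Correct the regression.** Let $\eta=\sqrt{\ln(nN)/\bar n}$ and $T=1/(4\eta A)$, and let $[\cdot]_T$ denote truncation to $[-T,T]$. Number the observations of the third part $1,\dots,\bar n$. Starting from $w_{a,1}=\eta/(2N)$, compute

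$$h_i=\Big[\sum_{a\in\mathcal A}w_{a,i}\,a\Big]_T,\qquad w_{a,i+1}=w_{a,i}\big(1+\eta\{\zeta(W_i,a)-a(X_i)h_i(X_i)\}\big), \tag{2.2}$$

where $\zeta(W,a)=a(X)[Y-\hat\gamma(X)]_T$. The corrected learner is

$$\tilde\gamma=\hat\gamma+\bar h,\qquad \bar h=\frac1{\bar n}\sum_{i=1}^{\bar n}h_i .$$

The estimators of $\theta_0$ and of its asymptotic variance are

$$\hat\theta=\frac1n\sum_\ell\sum_{i\in I_\ell}\big\{m(W_i,\tilde\gamma_\ell)+\hat\alpha_\ell(X_i)[Y_i-\tilde\gamma_\ell(X_i)]\big\},\qquad \hat V=\frac1n\sum_{i=1}^n\hat\psi_i^2, \tag{2.3}$$

where $\hat\psi_i$ is the $i$th summand minus $\hat\theta$. Setting $\bar h=0$ gives the CNS estimator.

## 3 Properties of the Corrected Regression Learner

The distribution and the dictionary may change with $n$. Constants $C$ and $\sigma$ do not. We write $n^{o(1)}$ for a sequence that is $O(n^c)$ for every $c>0$, and w.p.a.1 for "with probability approaching one."

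**Assumption 1:** *$\max_j|b_j(X)|\le1$ and $\ln p=n^{o(1)}$. The tuning parameters satisfy $2\le k\le q$, $q\to\infty$, $J\ge0$, and $q+J=n^{o(1)}$.*

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, with $\lambda_j=0$ for $j>p$. Define

$$\kappa=\lfloor J/q^7\rfloor,\qquad \Lambda_n=\max\{1,\lambda_{\kappa+1}\},\qquad L_n=\ln(np),\qquad K_n=L_n+k\ln(q\Lambda_n).$$

The matrix $G$ enters our results only through $\Lambda_n$, which ignores the $\kappa$ largest eigenvalues.

**Theorem 1:** *If Assumption 1 is satisfied then for a universal constant $C$, w.p.a.1,*

$$N\le\bar N=p\exp\{Ck\ln(q\Lambda_n)\},$$

*and Steps 1–3 take $n^{1+o(1)}(p^2+\bar N)$ arithmetic operations. Each evaluation of $\bar h$ takes $O(np)$ operations.*

Our statements about computing time refer to these counts. They exclude fitting and evaluating the initial learners and evaluating $b$ and $m$. They are asymptotic, and the constants are not tuned for practical use.

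**Assumption 2:** *$Var(Y|X)\le\sigma^2$ and $\|\hat\gamma-\gamma_0\|=O_p(n^{-d_\gamma})$ for some $0<d_\gamma<1/2$.*

**Assumption 3:** *$|\alpha_0(X)|\le C$, and there is a nonrandom $\rho=\rho_n$ with $|\rho|_1\le C$ and $\|\alpha_0-b'\rho\|=o(n^{d_\gamma-1/2})$. Also $\hat B=O_p(1)$ and $\|\hat\alpha-\alpha_0\|=O_p(n^{-d_\alpha})$ for some $d_\alpha>0$.*

Both exponents may be arbitrarily small. Let $|\rho|_{(1)}\ge|\rho|_{(2)}\ge\cdots$ be the sorted absolute coefficients, and define

$$\tau_s(\rho)=\sum_{j>s}|\rho|_{(j)},\qquad R_n=\frac1q+\frac{\tau_{k-1}(\rho)}{\sqrt k}+\tau_{q-1}(\rho).$$

**Theorem 2:** *If Assumptions 1 and 2 are satisfied then $\|\tilde\gamma-\gamma_0\|=O_p(n^{-d_\gamma})$. If Assumption 3 is also satisfied then*

$$\sqrt n\,\langle\hat\alpha-\alpha_0,\tilde\gamma-\gamma_0\rangle=O_p(\sqrt{K_n}\,R_n)+o_p(1).$$

Up to sign, this inner product is the bias of DML. The factor $1/\sqrt k$ in $R_n$ is what makes the bound useful. For bounded $\Lambda_n$, Theorem 1 allows $k$ to be nearly as large as $L_n$ at polynomial cost. Then $1/\sqrt k$ nearly cancels $\sqrt{K_n}$, and any power decay of $\tau_{k-1}(\rho)$ sends the product to zero.

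Lasso meets the requirements on $\hat\alpha$ for every $G$. The next result is a version of the slow rate in Theorem 1 of CNS, included for completeness.

**Lemma 3:** *Suppose that $\max_j|b_j(X)|\le1$, $|\alpha_0(X)|\le C$, $|\rho|_1\le C$, $\|\alpha_0-b'\rho\|^2=O(r_L)$, and $|\hat M-M|_\infty+\sqrt{L_n/n}=o_p(r_L)$. Then (2.1) has a solution w.p.a.1, $|\hat\rho|_1=O_p(1)$, and $\|\hat\alpha-\alpha_0\|^2=O_p(r_L)$.*

When $\max_j|m(W,b_j)-m(W,0)|$ has bounded sub-Gaussian norm, Hoeffding's inequality gives $|\hat M-M|_\infty=O_p(\sqrt{L_n/n})$. For Lasso with $r_L=n^{-c}$ and $0<c<\min\{1/2,1-2d_\gamma\}$, the first sentence of Assumption 3 then implies the second.

## 4 Large Sample Inference for Affine Functionals

Let $\psi_0(w)=m(w,\gamma_0)-\theta_0+\alpha_0(x)[y-\gamma_0(x)]$ be the influence function of Newey (1994), and let $V=E[\psi_0(W)^2]$.

**Assumption 4:** *$|\alpha_0(X)|\le C$ and $\psi_0(W)^2$ is uniformly integrable over $n$. Also $E[\{m(W,\gamma)-m(W,\gamma_0)\}^2]\to0$ as $\|\gamma-\gamma_0\|\to0$, uniformly in $n$.*

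For a fixed distribution this follows from Assumption 6 of CNS.

**Assumption 5:** *Either i) $\|\hat\alpha-\alpha_0\|=o_p(n^{d_\gamma-1/2})$; or ii) Assumption 3 is satisfied and $\sqrt{K_n}\,R_n\to0$.*

The following is the main result.

**Theorem 4:** *If Assumptions 1, 2, 4, and 5 are satisfied then*

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1),\qquad \hat V-V\xrightarrow{p}0.$$

*If $V$ is bounded away from zero then $\sqrt{n/\hat V}\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,1)$.*

Both routes in Assumption 9 of CNS are sufficient conditions for i). Thus for $\ln p=n^{o(1)}$ the conclusion of their Theorem 5 is retained, without their extra Assumption 10 for $\hat V$. The new case is ii), which we now specialize.

**Corollary 5:** *Suppose that $\max_j|b_j(X)|\le1$, $\ln p=n^{o(1)}$, Assumptions 2–4 are satisfied, and*

$$|\rho|_{(j)}\le Cj^{-d}\quad\text{for some } d>1. \tag{4.1}$$

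*a) Take $J=\kappa q^7$ for a given integer sequence $\kappa=n^{o(1)}$. If*

$$\ln\Lambda_n=o\big(L_n^{(2d-2)/(2d-1)}\big),$$

*then $k$ and $q$ can be chosen so that the conclusions of Theorem 4 hold and $\bar N=p(np)^{o(1)}$. Steps 1–3 then take $np^2(np)^{o(1)}$ operations w.p.a.1. If $\Lambda_n$ is bounded, $k$ and $q$ can be chosen from $(n,p)$ alone.*

*b) For arbitrary $G$, the tuning parameters can be chosen from $(n,p,d)$ so that the conclusions of Theorem 4 hold and $\bar N\le\exp\{CL_n^{d/(d-1)}\}$.*

Part a) with $\kappa=0$ covers every $G$ with bounded largest eigenvalue, including singular $G$. No relation between $d$ and $d_\gamma$ is imposed, and $\gamma_0$ need not be sparse or related to the dictionary.

The roles of the two functions can be exchanged. Let $\hat\gamma=b'\hat\beta$, for example a Lasso regression, and put $\hat B=\max\{1,|\hat\beta|_1\}$. Run Steps 1–3 with

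$$\phi_0=\hat\gamma/\hat B,\qquad \zeta(W,a)=m(W,a)-m(W,0)-a(X)\hat\alpha(X),$$

and use $(\hat\gamma,\hat\alpha+\bar h)$ in place of $(\tilde\gamma,\hat\alpha)$ in (2.3).

**Theorem 6:** *Suppose that Assumptions 1, 2, and 4 are satisfied and that*

*i) $|\gamma_0(X)|$, $|\hat\alpha(X)|$, and $\max_j|m(W,b_j)-m(W,0)|$ are at most $C$;*

*ii) $|\hat\beta|_1=O_p(1)$ and $\|\hat\alpha-\alpha_0\|=O_p(n^{-d_\alpha})$ for some $0<d_\alpha<1/2$;*

*iii) there is a nonrandom $\rho$ with $|\rho|_1\le C$, $\|\gamma_0-b'\rho\|=o(n^{d_\alpha-1/2})$, and $\sqrt{K_n}R_n\to0$.*

*Then the conclusions of Theorem 4 hold for the exchanged estimator.*

If this $\rho$ satisfies (4.1), the tuning in either case of Corollary 5 gives $\sqrt{K_n}R_n\to0$ at the same cost. We turn to two examples.

### 4.1 Average Treatment Effect

Let $X=(D,Z)$ with $D$ binary, let $m(W,\gamma)=\gamma(1,Z)-\gamma(0,Z)$, and let the propensity score $\pi_0(Z)$ be bounded away from zero and one. Then $\alpha_0(X)=D/\pi_0(Z)-(1-D)/[1-\pi_0(Z)]$ is bounded. Also $E[\{m(W,\gamma)-m(W,\gamma_0)\}^2]\le C\|\gamma-\gamma_0\|^2$ by iterated expectations.

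Take $b(X)=(Dc(Z)',(1-D)c(Z)')'$ for a covariate dictionary with $|c_j|\le1$. Then $G\preceq I_2\otimes E[c(Z)c(Z)']$, so the eigenvalue condition need only be checked for $c(Z)$. Corollary 5 requires power decay of the sorted coefficients of $1/\pi_0$ and $1/(1-\pi_0)$. Theorem 6 instead uses such decay for the two outcome regressions. Neither requires a lower bound on any eigenvalue.

### 4.2 Expected Conditional Covariance

Let $W=(Y,Z,X)$ and $m(W,\gamma)=Z\{Y-\gamma(X)\}$, so that $\alpha_0(X)=-E[Z|X]$. Assumption 4 holds when $Y$ and $Z$ are bounded. This example shows that a correction is needed and that $d>1$ is sharp.

**Theorem 7:** *Let $p=n^2$, let $X$ be uniform on $\{-1,1\}^p$, and let $Y,Z\in\{-1,1\}$.*

*a) There are distributions, dictionaries with $|b_j|\le1$ and $\lambda_1=1$, and regression learners such that $\alpha_0=b_2-b_1$ and $\|\hat\gamma-\gamma_0\|=n^{-1/4}$, while the CNS estimator satisfies $\sqrt n(\hat\theta_{CNS}-\theta_0)\xrightarrow{p}-\infty$ for every penalty with $r_L/\sqrt{\ln(p)/n}\to\infty$.*

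*b) Let $b(x)=x$, so that $G=I$. Consider the distributions with $\|\gamma_0\|\le n^{-1/4}$ and $\alpha_0=b'\rho$, where $|\rho|_1\le1$ and $|\rho|_{(j)}\le1/j$. No estimator of $\theta_0$ is root-n consistent uniformly over this class.*

The penalties in a) include all those allowed by CNS, and Corollary 5 a) applies to that example. In b) the learner $\hat\gamma=0$ satisfies Assumption 2 for every $d_\gamma\le1/4$. So Corollary 5 cannot be extended to $d=1$, whatever the estimator and the computing time. Part a) adapts the collinear pairs of Zhang, Wainwright, and Jordan (2017). Part b) is a bounded version of the lower bounds of Cai and Guo (2017) and Bradic et al. (2019).

## 5 Nonlinear Functionals

For nonlinear $m$, let $\alpha_0$ be the RR of the derivative of $E[m(W,\gamma)]$ at $\gamma_0$. Steps 1–3 do not use $m$, so the estimator (2.3) is unchanged.

**Assumption 6:** *There are $\varepsilon,C>0$ such that, whenever $\|\gamma-\gamma_0\|\le\varepsilon$,*

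$$|E[m(W,\gamma)-m(W,\gamma_0)]-\langle\alpha_0,\gamma-\gamma_0\rangle|\le C\|\gamma-\gamma_0\|^2 .$$

**Theorem 8:** *If Assumptions 1, 2, and 4–6 are satisfied with $d_\gamma>1/4$ then the conclusions of Theorem 4 hold.*

CNS construct an $\hat M$ for this case whose error is $O_p(n^{-d_\gamma})$ in maximum norm when their envelope constants are bounded. With that rate, and without restricted eigenvalues, their Theorem 10 needs $d_\gamma>1/3$. Lemma 3 applies to such an $\hat M$ with $r_L=n^{-c}$ for small $c>0$. Under Assumption 6 and the conditions of Corollary 5, $d_\gamma>1/4$ is therefore enough.

## 6 Appendix: Proofs of Results

Let $\Gamma=E[\phi(X)\phi(X)']$, with the first part held fixed, and let $\hat\varepsilon=\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|$. Hoeffding's inequality gives $\hat\varepsilon=O_p(\sqrt{L_n/n})$. Hence under Assumption 1, w.p.a.1,

$$\hat\varepsilon(J+1)A^2\le t/2. \tag{6.1}$$

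We always have $\Lambda_n\le p$ and $|\mathcal V|\le\{(p+1)(4q^2+1)\}^{3k}$. Thus $A$, $K_n$, and $\ln(nN)$ have nonrandom bounds of order $n^{o(1)}$, and $\eta A\le n^{-1/2+o(1)}$.

**Lemma A1:** *For each $r\le J$,*

$$\Sigma_r=P_r'\hat\Gamma P_r+\Pi_r'\Pi_r\preceq\hat\Gamma,\qquad |P_rv|_1\le(1+\sqrt J)|v|_1 .$$

*In particular $|a(X)|\le A$ for $a\in\mathcal A$. Also, with $\omega_r=P_re_{i_r}$, the matrix $(\omega_r'\hat\Gamma\omega_s)_{0\le r,s\le J}$ is at most $2I$.*

Proof: The definition of $\Pi_r$ gives $\Pi_r'(Q_r'\hat\Gamma Q_r+I)\Pi_r=\hat\Gamma Q_r\Pi_r$, which is symmetric and positive semidefinite. Expanding $P_r'\hat\Gamma P_r$ gives the first claim. The diagonal of $\hat\Gamma$ is at most one, so $|\Pi_re_j|_2\le1$ and $|\Pi_re_j|_1\le\sqrt J$. This gives the second claim.

For the last claim, give $\mathbb R^{p+1}\times\mathbb R^{J+1}$ the semi-inner product with matrix $\mathrm{diag}(\hat\Gamma,I)$. Apply Gram–Schmidt, without normalizing, to the vectors $(e_{i_r},e_r)$, $r=0,\dots,J$. The projection coefficients at stage $r$ are $\Pi_re_{i_r}$, so the first block of the $r$th residual is $\omega_r$. The residuals are orthogonal with squared lengths at most 2. Dropping the second block can only shorten a linear combination of them. *Q.E.D.*

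**Proof of Theorem 1:** Work on the event (6.1) and put $f_r=\phi'\omega_r$. Since $|\omega_r|_1\le1+\sqrt J$, Lemma A1 gives

$$\Big\|\sum_rx_rf_r\Big\|^2\le\{2+\hat\varepsilon(J+1)(1+\sqrt J)^2\}|x|_2^2\le3|x|_2^2 .$$

Hence $\|f_r\|^2\le3$, and by duality $\sum_r\langle f,f_r\rangle^2\le3\|f\|^2$ for all $f$.

Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $G$, in order. The functions $b'v_j$ are orthogonal with squared norms $\lambda_j$. Let $\mathcal P$ be the $L_2$ projection on the span of those with $j\le\kappa$. For every $f$,

$$\sum_{j=1}^p\langle b_j,f-\mathcal Pf\rangle^2=\sum_{j>\kappa}\langle b'v_j,f\rangle^2\le\Lambda_n\|f\|^2. \tag{6.2}$$

Summing over an orthonormal basis of the range of $\mathcal P$ gives $\sum_r\|\mathcal Pf_r\|^2\le3\kappa$. So for some $r$, once $q$ is large,

$$\|\mathcal Pf_r\|^2\le3\kappa/(J+1)\le3q^{-7}\le t^2/16 .$$

Let $j\ge1$ be a neighbor of $i_r$ at that stage. Then $|e_j'\hat\Gamma\omega_r|>t$, so $|\langle b_j,f_r\rangle|>t/2$ by (6.1), and $|\langle b_j,f_r-\mathcal Pf_r\rangle|>t/4$. By (6.2) there are at most $48\Lambda_n/t^2$ such $j$. The selected graph therefore has all degrees at most $D=1+48\Lambda_n/t^2$.

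By traversing a spanning tree, any connected set of at most $3k$ vertices is the set visited by a walk of $6k$ steps that may pause. There are at most $(p+1)(D+1)^{6k}$ such walks, and each set supports at most $(4q^2+1)^{3k}$ elements of $\mathcal V$. This bounds $N$, and it lists $\mathcal V$ in $n^{o(1)}\bar N$ operations.

Step 1 takes $n^{1+o(1)}p^2$ operations. Each round of Step 3 takes $O(p^2+kN)$, including the coefficient vector of $\sum_aw_{a,i}a$ on $\phi$. These $\bar n$ vectors determine $\bar h$ and evaluate it in $O(np)$ operations. *Q.E.D.*

The next lemma analyzes (2.2) conditionally on the first two parts.

**Lemma A2:** *Suppose that $\zeta(W,a)$ is linear in $a$ and that, for some $u$ with $|u(X)|\le T$ and all $a\in\mathcal A$,*

$$|\zeta(W,a)|\le AT,\qquad E[\zeta(W,a)]=\langle a,u\rangle,\qquad E[\{\zeta(W,a)-a(X)u(X)\}^2]\le\sigma^2\|a\|^2 .$$

*Then $E\|u-\bar h\|^2\le\|u\|^2+1/\bar n$. If $\|u\|\le1$ then, with probability at least $1-2/n-A^2(\|u\|^2+1/\bar n)$,*

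$$\langle a,u-\bar h\rangle\le c_0\eta(1+\|a\|^2)\quad\text{for all }a\in\mathcal A,\qquad c_0=7+4\sigma^2. \tag{6.3}$$

Proof: Let $z_{a,i}=\zeta(W_i,a)-a(X_i)h_i(X_i)$. We have $\eta|z_{a,i}|\le2\eta AT=1/2$, so the weights stay positive. Let $\Phi_i=\sum_aw_{a,i}$ and $f_i=\sum_aw_{a,i}a$, and let $E_i$ condition on the observations before $i$. Since $|u|\le T$, we have $(f_i-h_i)(u-h_i)\le0$ pointwise. Therefore

$$E_i[\Phi_{i+1}-\Phi_i]=\eta\langle f_i,u-h_i\rangle\le\eta\langle h_i,u-h_i\rangle\le\frac\eta2\big(\|u\|^2-\|u-h_i\|^2\big).$$

Summing and using $\Phi_1=\eta/2$ gives

$$E[\Phi_{\bar n+1}/\Phi_1]+\sum_iE\|u-h_i\|^2\le1+\bar n\|u\|^2. \tag{6.4}$$

The first conclusion follows by convexity.

Now let $\|u\|\le1$, so the right side of (6.4) is at most $n$. By Markov's inequality, with probability at least $1-1/n$, every $a$ satisfies

$$w_{a,\bar n+1}/w_{a,1}\le N\Phi_{\bar n+1}/\Phi_1\le Nn^2 .$$

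For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence, for each $a$, the partial products of

$$(1+\eta z_{a,i})^{-1}\exp\{\eta E_iz_{a,i}-2\eta^2E_iz_{a,i}^2\}$$

form a nonnegative supermartingale starting at one. With probability at least $1-1/n$, all $N$ of them end below $nN$. On these two events,

$$\eta\sum_iE_iz_{a,i}\le3\ln(nN)+2\eta^2\sum_iE_iz_{a,i}^2 .$$

Here $E_iz_{a,i}=\langle a,u-h_i\rangle$ and $E_iz_{a,i}^2\le2\sigma^2\|a\|^2+2A^2\|u-h_i\|^2$. By (6.4), $A^2\sum_i\|u-h_i\|^2\le\bar n$ except with probability $A^2(\|u\|^2+1/\bar n)$. Dividing by $\eta\bar n$ gives $\langle a,u-\bar h\rangle\le\eta(7+4\sigma^2\|a\|^2)$. *Q.E.D.*

The following inequality takes the place of restricted eigenvalues. Write $\|\delta\|_\Sigma^2=\delta'\Sigma\delta$.

**Lemma A3:** *Let $2\le k\le q$. Let $\Sigma$ be any positive semidefinite matrix with diagonal at most one, and define $\mathcal V$ as in Step 2. If a vector $g$ satisfies*

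$$4g'v\le1+\|v\|_\Sigma^2\quad\text{for all }v\in\mathcal V, \tag{6.5}$$

*then for every $\delta$,*

$$|g'\delta|\le\frac{2|\delta|_1}q+\frac{\tau_k(\delta)}{\sqrt k}+2\tau_q(\delta)+2\sqrt q\,\|\delta\|_\Sigma .$$

Proof: Fix index sets $S_0\subseteq S$ with $|S_0|\le k$ and $|S|\le2q$. We first construct $\beta$ such that $\Sigma\beta$ approximates $g$ on $S$ and $\|\beta\|_\Sigma\le2\sqrt q$.

Let $H$ be $\Sigma$ with the off-diagonal entries of absolute value at most $t$ set to zero, and let $F(\beta)=2g'\beta-\beta'H\beta$. The matrix $H$ need not be positive semidefinite. However, by (6.5) and $t|v|_1^2\le4tq^2\le1/10$,

$$F(v)\le\frac35-\frac12\|v\|_\Sigma^2\quad\text{for }v\in\mathcal V. \tag{6.6}$$

*Coordinate ascent.* Set $s_j=1/q$ for $j\in S_0$ and $s_j=\lceil q/\sqrt k\rceil/q\le1$ for $j\in S\setminus S_0$. Start from $\beta=0$. While some $j\in S$ has $|g_j-(H\beta)_j|>s_j$, change $\beta_j$ by $s_j$ in the direction of that residual. Since $H_{jj}\le1$, this raises $F$ by more than $s_j^2$.

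At any stage let $n_j$ count the updates of coordinate $j$, and call $j$ visited if $n_j>0$. For a set $U$ of visited vertices define its weight $\mu(U)=\sum_{j\in U}n_js_j^2$. Let $\beta_U$ be $\beta$ with the coordinates outside $U$ set to zero. Then

$$|\beta_U|_1\le q\,\mu(U),\qquad |U|\le k+k\,\mu(U). \tag{6.7}$$

A *component* will mean a connected component of the subgraph induced by the visited vertices.

We claim that at every stage each component $U$ satisfies

$$F(\beta_U)\ge\mu(U),\qquad \mu(U)<1. \tag{6.8}$$

Suppose this holds before an update of $j$. The only new component is $U^*=\{j\}\cup U_1\cup\dots\cup U_r$, where $U_1,\dots,U_r$ are the old components that contain $j$ or a neighbor of $j$. The matrix $H$ vanishes between different components, so $F$ is additive over them. Also $(H\beta)_j=(H\beta_{U^*})_j$. Hence the first inequality in (6.8) holds for $U^*$ after the update.

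Suppose that $\mu(U^*)\ge1$ after the update. There are two cases.

- If the old weights of $U_1,\dots,U_r$ sum to at least one, then, since each is below one, some subcollection has total weight in $[1,2)$. Let $U$ be its union and let $v$ be $\beta_U$ before the update.
- Otherwise the new weight of $U^*$ lies in $[1,2)$. Let $U=U^*$ and let $v$ be $\beta_U$ after the update.

In both cases $F(v)\ge1$ and $U\cup\{j\}$ is connected. By (6.7), $|v|_1<2q$ and $|U|<3k$, so $v\in\mathcal V$. This contradicts (6.6) and proves (6.8).

*The final vector.* The total weight stays below $2q$ and each update adds at least $q^{-2}$, so the process stops. For each final component, (6.7) and (6.8) give $\beta_U\in\mathcal V$, $|\beta_U|_1\le q$, and $F(\beta_U)\ge0$. Then $\|\beta_U\|_\Sigma^2\le6/5$ by (6.6). There are at most $2q$ components, so $|\beta|_1\le2q^2$ and

$$\|\beta\|_\Sigma^2\le\tfrac65\cdot2q+t|\beta|_1^2\le4q .$$

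For $j\in S$, the stopping rule and $t|\beta|_1\le1/(10q)$ give

$$|g_j-(\Sigma\beta)_j|\le s_j+\frac1{10q}\le\frac2q+\frac{1(j\notin S_0)}{\sqrt k}.$$

For any $\tilde\delta$ supported on $S$, write $g'\tilde\delta=(g-\Sigma\beta)'\tilde\delta+\beta'\Sigma\tilde\delta$. The Cauchy–Schwarz inequality gives

$$|g'\tilde\delta|\le\frac{2|\tilde\delta|_1}q+\frac1{\sqrt k}\sum_{j\notin S_0}|\tilde\delta_j|+2\sqrt q\,\|\tilde\delta\|_\Sigma. \tag{6.9}$$

*General $\delta$.* Let $S_0\subseteq S_1$ index the $k$ and the $q$ largest entries of $\delta$ in absolute value. If $\tau_q(\delta)=0$, apply (6.9) with $S=S_1$. Otherwise we use Maurey's sampling argument (Pisier, 1981). Draw $j_1,\dots,j_q$ independently from outside $S_1$ with probabilities $|\delta_j|/\tau_q(\delta)$, and put

$$\tilde\delta=\delta_{S_1}+\frac{\tau_q(\delta)}q\sum_{r=1}^q\mathrm{sign}(\delta_{j_r})e_{j_r}.$$

Every realization is supported on $S=S_1\cup\{j_1,\dots,j_q\}$ and satisfies $|\tilde\delta|_1=|\delta|_1$ and $\sum_{j\notin S_0}|\tilde\delta_j|=\tau_k(\delta)$. Also $E\tilde\delta=\delta$ and $E\|\tilde\delta-\delta\|_\Sigma^2\le\tau_q(\delta)^2/q$. Taking expectations in (6.9) gives the result. *Q.E.D.*

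**Lemma A4:** *Suppose that Assumption 1 and the hypotheses on $\zeta$ and $u$ in Lemma A2 are satisfied. Let $\delta=(-\hat B,\rho')'$, where $\hat B=O_p(1)$ and $\rho$ is nonrandom with $|\rho|_1\le C$. If $\|u\|+\|\phi'\delta\|=O_p(n^{-c})$ for some $c>0$ then*

$$\sqrt n\,\langle\phi'\delta,u-\bar h\rangle=O_p(\sqrt{K_n}R_n)+o_p(1).$$

Proof: Since $A=n^{o(1)}$, both (6.1) and (6.3) hold w.p.a.1. On that event Lemma A1 gives, for $v\in\mathcal V$,

$$\|\phi'Pv\|^2\le v'P'\hat\Gamma Pv+\hat\varepsilon A^2\le\|v\|_\Sigma^2+1 .$$

Define $g$ by $g'v=\langle\phi'Pv,u-\bar h\rangle/(8c_0\eta)$ for all $v$. Then (6.3) implies (6.5).

Now write $\phi'\delta=\phi'P\delta+\phi'Q\Pi\delta$. Lemma A3 bounds the inner product of the first term with $u-\bar h$. For the second term, (6.3) gives $|\langle\phi_j,u-\bar h\rangle|\le2c_0\eta$, and Lemma A1 gives $|\Pi\delta|_1\le\sqrt J\|\delta\|_\Sigma$. Since $\tau_s(\delta)\le\tau_{s-1}(\rho)$ and $\Sigma\preceq\hat\Gamma$,

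$$|\langle\phi'\delta,u-\bar h\rangle|\le C\eta\big\{(1+|\delta|_1)R_n+A(\delta'\hat\Gamma\delta)^{1/2}\big\}.$$

Given the first part, $\delta'\hat\Gamma\delta$ has mean $\|\phi'\delta\|^2$, so it is $O_p(n^{-2c})$. Theorem 1 gives $\sqrt n\,\eta=O_p(\sqrt{K_n})$, and $\sqrt{K_n}\,An^{-c}\to0$. *Q.E.D.*

**Proof of Theorem 2:** Condition on the first two parts. Let $\Delta=\gamma_0-\hat\gamma$, $U=[Y-\hat\gamma(X)]_T$, and $u(X)=E[U|X]$. Truncation is 1-Lipschitz, so $Var(U|X)\le\sigma^2$, and the hypotheses on $\zeta$ and $u$ in Lemma A2 hold.

We have $|x-[x]_T|\le x^2/(4T)=\eta Ax^2$. Applying this to $Y-\hat\gamma(X)$ gives the first inequality below. Applying it to $Y-\gamma_0(X)$, and using the Lipschitz property, gives the second:

$$|u-\Delta|\le\eta A(\sigma^2+\Delta^2),\qquad |u|\le|\Delta|+\eta A\sigma^2. \tag{6.10}$$

Thus $\|u\|=O_p(n^{-d_\gamma})$, and $\|u-\bar h\|=O_p(n^{-d_\gamma})$ by Lemma A2. The first conclusion follows from $\gamma_0-\tilde\gamma=(\Delta-u)+(u-\bar h)$.

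For $\delta=(-\hat B,\rho')'$ we have $\phi'\delta=b'\rho-\hat\alpha$, so

$$\langle\alpha_0-\hat\alpha,\gamma_0-\tilde\gamma\rangle=\langle\alpha_0-\hat\alpha,\Delta-u\rangle+\langle\alpha_0-b'\rho,u-\bar h\rangle+\langle\phi'\delta,u-\bar h\rangle .$$

By (6.10) the absolute value of the first term is at most

$$\eta A\{\sigma^2\|\hat\alpha-\alpha_0\|+(C+\hat B)\|\Delta\|^2\}=o_p(n^{-1/2}).$$

The second term is $o_p(n^{-1/2})$ by Cauchy–Schwarz and Assumption 3. That assumption also gives $\|\phi'\delta\|=O_p(n^{-c})$ for some $c>0$, so Lemma A4 bounds the third term. *Q.E.D.*

**Proof of Lemma 3:** Let $\mathbb E_n$ average over the first part, and put $\hat e^2=\mathbb E_n[(\alpha_0-b'\rho)^2]=O_p(r_L)$. By Hoeffding's inequality and the hypothesis on $\hat M$, w.p.a.1 $|\hat M-\mathbb E_n[b\alpha_0]|_\infty\le r_L/2$. On that event, for any $\beta$ and $\delta=\beta-\rho$,

$$2(\hat M-\hat G\rho)'\delta\le r_L|\delta|_1+\tfrac12\delta'\hat G\delta+2\hat e^2 .$$

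The objective in (2.1) at $\beta$, minus its value at $\rho$, is therefore at least

$$\tfrac12\delta'\hat G\delta+r_L|\beta|_1-3r_L|\rho|_1-2\hat e^2 .$$

So the objective is coercive and has a minimizer. At any minimizer the last display is nonpositive, which gives $|\hat\rho|_1=O_p(1)$ and $\delta'\hat G\delta=O_p(r_L)$. Finally $\delta'G\delta\le\delta'\hat G\delta+|\hat G-G|_\infty|\delta|_1^2=O_p(r_L)$, and the triangle inequality finishes the proof. *Q.E.D.*

**Proof of Theorem 4:** Fix a fold and condition on the observations outside it. For $i\in I_\ell$, the summand in (2.3) equals $\theta_0+\psi_0(W_i)+\xi_{1i}+\xi_{2i}+\xi_{3i}$, where

$$\begin{aligned}
\xi_{1i}&=m(W_i,\tilde\gamma)-m(W_i,\gamma_0)-\alpha_0(X_i)(\tilde\gamma-\gamma_0)(X_i),\\
\xi_{2i}&=(\hat\alpha-\alpha_0)(X_i)\{Y_i-\gamma_0(X_i)\},\\
\xi_{3i}&=-(\hat\alpha-\alpha_0)(X_i)\,(\tilde\gamma-\gamma_0)(X_i).
\end{aligned}$$

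We show that for $j=1,2,3$,

$$\frac1{\sqrt n}\sum_{i\in I_\ell}\xi_{ji}=o_p(1),\qquad\frac1n\sum_{i\in I_\ell}\xi_{ji}^2=o_p(1). \tag{6.11}$$

By the conditional Chebyshev and Markov inequalities, it is enough that the conditional mean be $o_p(n^{-1/2})$ and the conditional second moment be $o_p(1)$.

For $j=1,2$ the means are zero. The second moments are $o_p(1)$ by Assumptions 2 and 4, because $\tilde\gamma$ and $\hat\alpha$ are consistent by Theorem 2 and Assumption 5.

For $j=3$ under Assumption 5 ii), the mean is $o_p(n^{-1/2})$ by Theorem 2. The second moment is at most $(C+\hat B)^2\|\tilde\gamma-\gamma_0\|^2=o_p(1)$.

For $j=3$ under Assumption 5 i), the conditional mean of $|\xi_{3i}|$ is at most $\|\hat\alpha-\alpha_0\|\|\tilde\gamma-\gamma_0\|=o_p(n^{-1/2})$. So $\sum_i|\xi_{3i}|=o_p(\sqrt n)$. This gives both parts of (6.11) directly, since $\sum_i\xi_{3i}^2\le(\sum_i|\xi_{3i}|)^2$.

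Summing (6.11) over folds gives the expansion of $\hat\theta$, and then $n^{-1}\sum_i\{\hat\psi_i-\psi_0(W_i)\}^2=o_p(1)$. Uniform integrability implies that $V$ is bounded and that $n^{-1}\sum_i\psi_0(W_i)^2-V=o_p(1)$, so $\hat V-V=o_p(1)$. It also gives the Lindeberg condition when $V$ is bounded away from zero. *Q.E.D.*

**Proof of Corollary 5:** Write $L=L_n$, so $L\to\infty$ and $L=n^{o(1)}$. By (4.1),

$$R_n\le C(q^{-1}+k^{1/2-d}+q^{1-d}).$$

Each choice below satisfies Assumption 1 for large $n$. We check $\sqrt{K_n}R_n\to0$ and read off $\bar N$ from Theorem 1.

For a), take $q=\lceil L^c\rceil$ with $c\ge1$ and $c(d-1)>1/2$. Then $\ln(q\Lambda_n)=o(L^{1-1/(2d-1)})$. So there is $k$ with $k/L^{1/(2d-1)}\to\infty$ and $k\ln(q\Lambda_n)=o(L)$. For this choice $K_n=O(L)$, $\sqrt LR_n\to0$, and $\bar N=pe^{o(L)}$.

When $\Lambda_n$ is bounded, take instead

$$k=\lceil L/(\ln L)^3\rceil,\qquad q=\lceil L^{c_n}\rceil,\qquad c_n=\min\{\ln L,\sqrt{\ln n/\ln L}\}\to\infty .$$

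Again $k\ln(q\Lambda_n)=o(L)$, and now $\sqrt LR_n\to0$ for every $d>1$.

For b), take $J=0$, $k=\lceil L^{1/(d-1)}\rceil$, and $q=\lceil L^c\rceil$. Since $\Lambda_n\le p$, we have $K_n=O(kL)$. Then $\sqrt{K_n}\,k^{1/2-d}=O(L^{-1/2})$, and the other two terms vanish for $c$ large enough. *Q.E.D.*

**Proof of Theorem 6:** Let $u=\alpha_0-\hat\alpha$, so that $E[\zeta(W,a)]=\langle a,u\rangle$. By Lemma A1, each $a\in\mathcal A$ equals $b'v$ for some $v$ with $|v|_1\le A$. Thus $|\zeta(W,a)|\le CA$ and $|u|\le C$, and these are below $AT$ and $T$ for large $n$.

By linearity, Assumption 4 gives $E[\{m(W,a)-m(W,0)\}^2]\le C\|a\|^2$. Since $\zeta(W,a)-au=m(W,a)-m(W,0)-a\alpha_0$, Lemma A2 applies with some constant in place of $\sigma^2$. It gives

$$\|\hat\alpha+\bar h-\alpha_0\|=\|u-\bar h\|=O_p(n^{-d_\alpha}).$$

For $\delta=(-\hat B,\rho')'$, Cauchy–Schwarz and Lemma A4 give

$$\langle\gamma_0-\hat\gamma,u-\bar h\rangle=\langle\gamma_0-b'\rho,u-\bar h\rangle+\langle\phi'\delta,u-\bar h\rangle=o_p(n^{-1/2}).$$

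Now repeat the proof of Theorem 4 with $(\hat\gamma,\hat\alpha+\bar h)$. The last display bounds the mean of $\xi_{3i}$, and its second moment is at most $(C+\hat B)^2\|u-\bar h\|^2=o_p(1)$. *Q.E.D.*

**Proof of Theorem 7:** For a), let $\nu=(\ln n)^{1/8}n^{-1/4}$ and

$$b_1=(x_1+\nu x_2)/2,\qquad b_2=(x_1-\nu x_2)/2,\qquad b_j=x_j\ \ (j>2).$$

The eigenvalues of $G$ are $1$, $1/2$, and $\nu^2/2$. Let $E[Z|X]=\nu X_2$, let $Y$ be an independent random sign, and let $\hat\gamma(x)=n^{-1/4}x_2$. Then $\gamma_0=0$, $\theta_0=0$, and $\alpha_0=b_2-b_1$.

Since $|M|_\infty=\nu^2/2$, Hoeffding's inequality gives $|\hat M|_\infty=O_p(\sqrt{\ln(p)/n})=o_p(r_L)$. Hence $\hat\rho=0$ in every fold w.p.a.1. On that event $\hat\theta_{CNS}$ is the sample mean of $Z(Y-n^{-1/4}X_2)$. This variable is bounded and has expectation $-(\ln n)^{1/8}n^{-1/2}$, which proves a).

For b), let $s=\lceil2\sqrt{n/\ln p}\rceil$ and $\epsilon=2\sqrt s\,n^{-1/4}\to0$. Form $S$ by choosing one index uniformly and independently from each of $s$ disjoint blocks of size $\lfloor p/s\rfloor$. Put $\pi_S(x)=\sum_{j\in S}x_j/(2s)$. For large $n$ define $\mathbb P_S$ by

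$$\mathbb P_S(Y=y,Z=z|X=x)=\{1+\pi_S(x)(z+\epsilon y)\}/4,$$

and define $\mathbb P_0$ by replacing $\pi_S$ with zero.

Under $\mathbb P_S$ we have $\alpha_0=-\pi_S$, $\gamma_0=\epsilon\pi_S$, and $E[YZ|X]=0$. Since $\|\pi_S\|^2=1/(4s)$, we get $\|\gamma_0\|=n^{-1/4}$, and all these distributions belong to the class. Also $\sqrt n\,\theta_0=-1/\epsilon\to-\infty$ under every $\mathbb P_S$, while $\theta_0=0$ under $\mathbb P_0$.

Let $S'$ be an independent copy of $S$. The likelihood ratio of the mixture of the $\mathbb P_S^n$ to $\mathbb P_0^n$ has second moment

$$E\Big[\Big(1+\frac{(1+\epsilon^2)|S\cap S'|}{4s^2}\Big)^n\Big]\le E\big[p^{|S\cap S'|/8}\big]\le\Big(1+\frac{p^{1/8}}{\lfloor p/s\rfloor}\Big)^s\to1,$$

because $s^2=O(n)$ and $p=n^2$. So the total variation distance between the mixture and $\mathbb P_0^n$ tends to zero. A uniformly root-n consistent estimator would distinguish them with vanishing error probabilities, a contradiction. *Q.E.D.*

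**Proof of Theorem 8:** Theorem 2 does not involve $m$. In the proof of Theorem 4, affinity was used only to show that $\xi_{1i}$ has conditional mean zero. By Assumption 6 and Theorem 2, that mean is now $O_p(n^{-2d_\gamma})=o_p(n^{-1/2})$, which suffices for (6.11). *Q.E.D.*
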